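# The Mean-Squared Error of Double Q-Learning When the Greedy Policy Chatters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Q-learning and Double Q-learning run along a single trajectory, with $\epsilon$-greedy exploration and linear function approximation. On open sets of such problems, the iterates are attracted to a point where several actions are tied, even if the optimal policy is unique. Ties are the situation for which Double Q-learning was designed. We prove that at such a limit, under local stability conditions, Q-learning has no maximization bias to leading order. The limiting error of Double Q-learning is that of Q-learning plus an explicit independent term. The ratio of the asymptotic mean-squared errors can be of order $1/(1-\gamma)$, and after iterate averaging the two algorithms can converge at different polynomial rates. The same decomposition holds for other common ensemble targets.

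## 1 Introduction

Q-learning [1] bootstraps from the largest of several noisy estimates, so it tends to overestimate. Double Q-learning [2] selects the action with one estimator and evaluates it with another. Weng, Gupta, He, Ying and Srikant [3] compared the two for a fixed behavior policy and a limit with a unique greedy policy. They showed that Double Q-learning, with a doubled step size and an averaged output, matches the asymptotic mean-squared error of Q-learning.

Under those assumptions the maximum is eventually attained at one fixed action, so the mechanism that distinguishes the algorithms is inactive. With a fixed behavior policy one may regard a tie as a coincidence. This is no longer so with $\epsilon$-greedy exploration and function approximation. Taking an action more often can lower its estimated value, and this feedback can pin the parameter to a tie while the greedy policy switches forever. This paper compares the two algorithms at such *chattering* limits.

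Chattering was observed by Gordon [4]. Gopalan and Thoppe [5] explained it through sliding modes of a differential inclusion, in a model that samples from stationary distributions. Stochastic approximation with discontinuous dynamics is also studied in [6, 7, 8]. Davis, Drusvyatskiy and Jiang [9] proved a central limit theorem along an active manifold for nonsmooth problems with independent samples. Gaussian limits for Q-learning have been obtained with a unique greedy policy [10, 11] or with entropy regularization [12]. With ties and a fixed sampling law, Q-learning has a bias of the order of the square root of the step size [13]. Finite-time bounds for Double Q-learning are given in [14], and its underestimation is discussed in [2, 15]. None of these works compares the algorithms at a chattering limit.

Our analysis adds the action gaps, divided by the step size, to the state of the Markov noise. The resulting chain is analogous to the induced chains of random walk theory [16]. We combine it with Poisson equations [17], likelihood-ratio differentiation [18], and the sum-and-difference decomposition of [3]. The results fall into two groups.

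**(1) General Theory:** At a locally stable limit with any number of attracting ties, the scaled error of Q-learning tends to a centered Gaussian vector $U$. That of Double Q-learning tends to $U+W$, where $W$ is independent of $U$. We determine exactly when $W=0$. This holds when there are no ties, which recovers the equality of [3]. When $\mathbb EW\ne0$ and the step size is of order $n^{-\omega}$ with $1/2<\omega<1$, time-averaged Q-learning has error of order $n^{-1/2}$, while time-averaged Double Q-learning has error of order $n^{-\omega/2}$.

**(2) Prevalence and Size of the Loss:** The loss persists under small perturbations of the MDP. In a two-state example both algorithms converge globally, and the ratio of their mean-squared errors is of order $1/(1-\gamma)$. In a family of large random problems, a positive fraction of the states are tied at every limit of Q-learning.

## 2 Q-learning and Double Q-learning

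The MDP has a finite state space $\mathcal S$, finite action sets $\mathcal A(s)$, transition law $P$ and discount factor $\gamma\in(0,1)$. The chain of the uniformly random policy is irreducible and aperiodic. The reward is $R_n=r(S_n,A_n)+\sigma\xi_n$, where $\sigma>0$ and the $\xi_n$ are independent standard normal variables. The features $\phi(s,a)$ span $\mathbb R^d$, and $\phi_n=\phi(S_n,A_n)$.

Let $\pi_\theta(s)$ be the first maximizer of $\phi(s,a)^\top\theta$ in a fixed order, and put $H(\theta,\theta',s)=\phi(s,\pi_\theta(s))^\top\theta'$. An action is $\epsilon$-greedy for a policy if it is uniform with probability $\epsilon\in(0,1)$ and follows the policy otherwise. The algorithms start at a time $n_0\ge1$, and we set
$$\alpha_n=gn^{-\omega},\quad g>0,\quad \tfrac12<\omega\le1,\qquad \kappa=\begin{cases}1/(2g),&\omega=1,\\0,&\omega<1.\end{cases}$$

### 2.1 Q-learning

The action $A_n$ is $\epsilon$-greedy for $\pi_{\theta_n}$, and
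$$\theta_{n+1}=\theta_n+\alpha_n\phi_n\big(R_n+\gamma H(\theta_n,\theta_n,S_{n+1})-\phi_n^\top\theta_n\big).\tag{1}$$

### 2.2 Double Q-learning

Write the two estimators as $\theta^A_n=M_n+\Delta_n$ and $\theta^B_n=M_n-\Delta_n$. As in [2], the action $A_n$ is $\epsilon$-greedy for their average, that is, for $\pi_{M_n}$. An independent fair sign $\chi_n$ chooses the estimator to update, and the step size is $2\alpha_n$. Thus
$$\begin{aligned}&M_{n+1}=M_n+\alpha_n\phi_n\delta_n,\qquad \Delta_{n+1}=\Delta_n+\alpha_n\chi_n\phi_n\delta_n,\\&\delta_n=R_n+\gamma H(M_n+\chi_n\Delta_n,M_n-\chi_n\Delta_n,S_{n+1})-\phi_n^\top(M_n+\chi_n\Delta_n).\end{aligned}\tag{2}$$
Holding $\Delta_n$ at zero turns the recursion for $M_n$ into (1).

### 2.3 Ties and the Gap Chain

Fix a candidate limit $\theta^*$. Let $T(s)=\arg\max_a\phi(s,a)^\top\theta^*$ and $\phi^*(s)=\phi(s,\pi_{\theta^*}(s))$. A state is *tied* if $T(s)$ contains actions with different features. Define
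$$\mathcal L=\{\theta:\ \phi(s,a)^\top\theta\text{ is constant on }T(s)\text{ for every }s\},$$
and let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. Then $\Pi\theta^*=0$, and $\Pi\theta$ records the gaps between tied actions.

For $y\in\mathcal L^\perp$, let $\pi^y(s)$ be the first maximizer of $\phi(s,a)^\top y$ over $T(s)$. Near $\theta^*$ we have $\pi_\theta=\pi^{\Pi\theta}$. Also, $\pi^{\lambda y}=\pi^y$ for $\lambda>0$.

The *gap chain* lives on $\mathcal S\times\mathcal L^\perp$. From $Z=(S,Y)$ it draws an $\epsilon$-greedy action $A$ for $\pi^Y$, a next state $S'$, and a standard normal $\xi$. It then moves to $Z'=(S',Y+\Pi\phi\delta)$, where $\phi=\phi(S,A)$ and
$$\delta=\delta^*+\sigma\xi,\qquad \delta^*=r(S,A)+\gamma\phi^*(S')^\top\theta^*-\phi^\top\theta^*.$$
We denote its kernel by $K$.

## 3 Main Results

We first introduce the assumptions and the coefficients of the limit laws, and then compare the algorithms.

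### 3.1 Preliminaries

We use the following form of Harris' theorem, obtained by applying [19, Theorem 1.2] to $K^\ell$.

**Theorem 1.** *Let $K$ be a Markov kernel and let $V\ge1$ satisfy $KV\le aV+b$ with $a<1$. Suppose that, for some $\ell$, the measures $K^\ell(z,\cdot)$ have a common nonzero lower bound on each sublevel set of $V$. Then $K$ has a unique invariant law $\nu$, and $\nu V<\infty$. There are $C$ and $q<1$ such that $|K^kh-\nu h|\le Cq^kV$ whenever $|h|\le V$.*

The first assumption is Foster's drift condition. It is vacuous when there are no ties, and Section 4.1 verifies it for a single tie from two sign conditions.

**Assumption 1 (attracting ties).** There are constants $c,C>0$ and a function $v(s,y)\ge|y|$ such that
$$|v(s,y)-v(s',y')|\le C(\mathbf 1_{s\ne s'}+|y-y'|),$$
and $Kv\le v-c$ whenever $|y|\ge C$.

Under this assumption Theorem 1 applies to the gap chain (Lemma 2). We write $\mathbb E_\nu$ for expectation over one stationary transition.

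**Assumption 2 (equilibrium).** $\mathbb E_\nu[\phi\delta]=0$.

Put $f(z)=\mathbb E_z[(I-\Pi)\phi\delta]$ and $\psi=\sum_{k\ge0}K^kf$. The increment
$$G=(I-\Pi)\phi\delta+\psi(Z')-\psi(Z)\in\mathcal L$$
has conditional mean zero given $Z$. For a function $u$ of $(S,A,S')$, define
$$\Lambda(u)=\sigma^{-1}\mathbb E_\nu[G\xi u].$$
This is the first-order change in the mean update when $u$ is added to the temporal difference. It includes the induced change in behavior.

Let $\mathrm{mid}_s(\Delta)$ and $w_s(\Delta)$ be the midpoint and half the length of the smallest interval containing $\{\phi(s,a)^\top\Delta:a\in T(s)\}$. For $m\in\mathcal L$ and $\Delta\in\mathbb R^d$, set
$$\begin{aligned}Jm&=\Lambda\big((\gamma\phi^*(S')-\phi)^\top m\big),& \Gamma&=\mathbb E_\nu[GG^\top],\\ F(\Delta)&=-\mathbb E_\nu\big[\phi\,(\phi^\top\Delta+\gamma\,\mathrm{mid}_{S'}(\Delta))\big],&\Gamma_\Delta&=\mathbb E_\nu[\phi\phi^\top\delta^2],\\ B(\Delta)&=-\gamma\textstyle\sum_sc_sw_s(\Delta),&c_s&=\Lambda(\mathbf 1_{S'=s}).\end{aligned}\tag{3}$$
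Every state-action pair has positive stationary probability, so $\Gamma_\Delta$ is positive definite.

**Assumption 3 (local stability).** The map $J+\kappa I$ is Hurwitz on $\mathcal L$. For some inner product and some $\mu>\kappa$,
$$\langle\Delta-\Delta',F(\Delta)-F(\Delta')\rangle\le-\mu\|\Delta-\Delta'\|^2\quad\text{for all }\Delta,\Delta'.$$

If $|T(s)|\le2$ for all $s$, then $F$ is linear and the second condition says that $F+\kappa I$ is Hurwitz. Without ties, $J$ and $F$ are the matrices $\bar A_2-\bar A_1$ and $-(\bar A_1+\bar A_2)$ of [3].

Let $U\sim\mathsf N(0,\Sigma)$, where $\Sigma$ solves the Lyapunov equation
$$(J+\kappa I)\Sigma+\Sigma(J+\kappa I)^\top+\Gamma=0$$
on $\mathcal L$. Independently of $U$, let $(D_t)_{t\in\mathbb R}$ be the stationary solution of
$$dD_t=(F(D_t)+\kappa D_t)\,dt+\Gamma_\Delta^{1/2}d\mathsf B_t,$$
where $\mathsf B$ is a Brownian motion. This solution exists and is unique in law because the drift is Lipschitz and contracting. Finally, put
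$$W=\int_0^\infty e^{(J+\kappa I)t}B(D_{-t})\,dt.\tag{4}$$

### 3.2 Comparison of Q-learning and Double Q-learning

For either algorithm, let $\mathcal E$ be the event that all its estimators converge to $\theta^*$. We condition on $\mathcal E$ because there may be several attractors. The asymptotic mean-squared error (AMSE) of an estimator is the second moment of the limit law of its error divided by $\sqrt{\alpha_n}$. For $\omega=1$, under the almost sure convergence and uniform integrability assumed in [3], this is the AMSE of [3] divided by $g$.

**Theorem 2.** *Under Assumptions 1–3, the following hold.*

1. *For either algorithm, $\mathbb P(\mathcal E)>0$ from every initial condition. Moreover, $\mathbb P(\mathcal E)\to1$ as $n_0\to\infty$ and the initial estimators tend to $\theta^*$.*
2. *For Q-learning, conditionally on $\mathcal E$, the sequence $\Pi\theta_n/\alpha_n$ is tight and $\alpha_n^{-1/2}(\theta_n-\theta^*)\Rightarrow U$.*
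3. *For Double Q-learning, conditionally on $\mathcal E$, the sequence $\Pi M_n/\alpha_n$ is tight and $\alpha_n^{-1/2}(M_n-\theta^*,\Delta_n)\Rightarrow(U+W,D_0)$.*
4. *Consequently,*
$$\mathrm{AMSE}\Big(\frac{\theta^A+\theta^B}2\Big)=\mathrm{AMSE}(\theta)+\mathbb E|W|^2,$$
$$\mathrm{AMSE}(\theta^A)=\mathrm{AMSE}(\theta)+\mathbb E|W|^2+\mathbb E|D_0|^2.$$
*The excess $\mathbb E|W|^2$ vanishes if and only if $B\equiv0$. The bias is $\mathbb EW=-(J+\kappa I)^{-1}\mathbb EB(D_0)$.*

For example, if exactly one state $s$ is tied and $c_s\ne0$, then $\mathbb EW\neq0$. Averaging over time [20] turns such a bias into a difference in rates. Write $\bar\theta_n=n^{-1}\sum_{i=n_0}^n\theta_i$, and define $\bar M_n$ likewise.

**Theorem 3.** *Let Assumptions 1–3 hold with $\omega<1$. Conditionally on $\mathcal E$,*
$$n^{1/2}(\bar\theta_n-\theta^*)\Rightarrow\mathsf N(0,J^{-1}\Gamma J^{-\top}),\qquad n^{\omega/2}(\bar M_n-\theta^*)\xrightarrow{\ \mathbb P\ }\frac{\sqrt g\;\mathbb EW}{1-\omega/2}.$$

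Two remarks precede the proof.

**Remark 1.** Exploration keeps the gaps of order $\alpha_n$, so the maximum in Q-learning costs nothing on the scale $\sqrt{\alpha_n}$. Exploration does not control the disagreement $\Delta_n$, which stays of order $\sqrt{\alpha_n}$. To leading order, the two estimators therefore rank the tied actions in opposite orders, and each selects the action that the other values least. This produces $B$.

**Remark 2.** The comparison holds for every $g$ allowed by Assumption 3, so tuning Double Q-learning within that range does not reverse it. It also extends beyond squared error. By Anderson's inequality [21], adding an independent vector to a centered Gaussian cannot increase the probability of a symmetric convex set. Hence $\mathbb P(\|U+W\|>t)\ge\mathbb P(\|U\|>t)$ for every seminorm and every $t$.

**Proof of Theorem 2:** Put
$$m_n=(I-\Pi)(M_n-\theta^*),\quad Y_n=\Pi M_n/\alpha_n,\quad x_n=(m_n,\Delta_n),\quad Z_n=(S_n,Y_n).$$
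Then $M_n=\theta^*+m_n+\alpha_nY_n$. For Q-learning, delete the coordinate $\Delta$ here and in Appendix A.

Suppose that both estimators are close to $\theta^*$. The action $a$ selected at $s=S_{n+1}$ lies in $T(s)$. Since $\theta^*+m_n\in\mathcal L$, it maximizes $\phi(s,a)^\top(\alpha_nY_n+\chi_n\Delta_n)$ over $T(s)$. It follows that
$$\chi_n\phi(s,a)^\top\Delta_n=w_s(\Delta_n)+\chi_n\mathrm{mid}_s(\Delta_n)+O(\alpha_n|Y_n|).$$
Substitution in (2) gives
$$\delta_n=\delta_n^*+\sigma\xi_n+u_n,\qquad u_n=u^{\chi_n}(x_n)+O(\alpha_n|Y_n|).\tag{5}$$
Here $u_n$ does not depend on $\xi_n$, and on a transition $(S,A,S')$,
$$u^\chi(m,\Delta)=(\gamma\phi^*(S')-\phi)^\top m-\gamma w_{S'}(\Delta)-\chi\big(\phi^\top\Delta+\gamma\,\mathrm{mid}_{S'}(\Delta)\big).$$

Attach an independent fair sign $\chi$ to each transition of the gap chain, and let $\mathbf G=(G,\chi\phi\delta)$. Averaging over the sign yields
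$$\begin{aligned}\mathbf F(x)&:=\sigma^{-1}\mathbb E_\nu[\mathbf G\,\xi\,u^\chi(x)]=(Jm+B(\Delta),\,F(\Delta)),\\ \boldsymbol\Gamma&:=\mathbb E_\nu[\mathbf G\mathbf G^\top]=\mathrm{diag}(\Gamma,\Gamma_\Delta).\end{aligned}\tag{6}$$
Appendix A deduces the following from (5) and (6).

**Lemma 1.** *Part 1 of Theorem 2 holds. Conditionally on $\mathcal E$, the sequence $Y_n$ is tight and $x_n/\sqrt{\alpha_n}$ converges to the stationary law of*
$$dX_t=(\mathbf F(X_t)+\kappa X_t)\,dt+\boldsymbol\Gamma^{1/2}d\mathsf B_t.\tag{7}$$

Because $\boldsymbol\Gamma$ is block diagonal, the two blocks of (7) are driven by independent Brownian motions. The second block is $D$. By variation of constants, the first block at time zero is
$$\int_{-\infty}^0e^{-(J+\kappa I)t}\,\Gamma^{1/2}d\mathsf B^{(1)}_t+\int_{-\infty}^0e^{-(J+\kappa I)t}B(D_t)\,dt.$$
The first integral has law $\mathsf N(0,\Sigma)$ and is independent of $D$. The second is $W$. This proves parts 2 and 3, and the first identity in part 4.

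Since $F$ is odd and $B$ is even, $(W,D_0)$ and $(W,-D_0)$ have the same law. This gives the second identity. The formula for $\mathbb EW$ follows from (4).

If $B\equiv0$, then $W=0$. Conversely, suppose that $W=0$ almost surely. The time shifts $W_t$ of (4) form a continuous stationary process, which therefore vanishes identically. Since $\dot W_t=(J+\kappa I)W_t+B(D_t)$, we get $B(D_0)=0$ almost surely. The process $D$ has Lipschitz drift and nondegenerate additive noise, so $D_0$ has full support. By continuity, $B\equiv0$. ∎

Theorem 3 is proved in Appendix A.4.

## 4 Examples

This section shows that attracting ties are robust, can be costly, and can be unavoidable. We write $\bar\epsilon=1-\epsilon$ and $\bar\gamma=1-\gamma$.

### 4.1 Ties That Survive Perturbation

**Theorem 4.**

1. *Suppose that $\mathcal L^\perp$ is spanned by a unit vector $e$. Let $d_\pm$ be the stationary mean of $e^\top\phi\delta^*$ under the $\epsilon$-greedy version of the fixed policy $\pi^{\pm e}$. If $d_+<0<d_-$, then Assumption 1 holds.*
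2. *Fix the features, $\epsilon$, $\sigma$ and the step sizes. The set of $(P,r,\gamma)$ for which some $\theta^*$ with prescribed sets $T(s)$ satisfies Assumptions 1–3 and $\mathbb EW\ne0$ is open.*

**Proof of Theorem 4:** For part 1, let $P_\pm$ be the two state transition matrices, and let $f_\pm(s)$ be the conditional means of $e^\top\phi\delta^*$. Solve the finite Poisson equations $f_\pm+P_\pm h_\pm-h_\pm=d_\pm$. Identify $y$ with $e^\top y$. Put $v(s,y)=C+|y|\pm h_\pm(s)$ for $\pm y\ge1$, and interpolate the last term linearly on $[-1,1]$. Then $Kv-v\to\pm d_\pm<0$ as $y\to\pm\infty$.

For part 2, let $p=(P,r,\gamma,\theta)$ with $\theta\in\mathcal L$ vary near a point $p^*$ that satisfies the conditions. The sets $T(s)$ do not change, and the same $v$ works in Assumption 1.

Consider the functions bounded by a multiple of $e^{\eta v}$, with $\eta$ small and the weighted supremum norm. The kernel $K_p$ is a smooth function of $p$ in operator norm, since $p$ changes only finitely many probabilities and Gaussian means. By Theorem 1, $I-K_p+\mathbf 1\otimes\nu$ is invertible at $p^*$, and hence nearby. Its inverse gives $\nu_p$ and the solutions of the Poisson equation. Thus $\nu_pf_p$ and the coefficients in (3) depend smoothly on $p$.

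By invariance,
$$\nu_pf_p=\nu_p(f_p+K_p\psi-\psi),$$
and the bracket vanishes at $p^*$. Differentiating the Gaussian density therefore shows that the derivative in $\theta$ at $p^*$ is $J$. Since $J$ is invertible, the implicit function theorem gives a nearby $\theta$ with $\nu_pf_p=0$. The remaining component of Assumption 2, $\mathbb E_{\nu_p}[\Pi\phi\delta]=0$, holds by stationarity of $Y$.

Assumption 3 persists because $J$ changes little and $F$ changes by a map with a small Lipschitz constant. Finally, drive the perturbed and unperturbed processes $D$ by the same Brownian motion. Contraction shows that they are close in $L^2$, so $\mathbb EW$ varies continuously. ∎

### 4.2 A Two-State Example

State 1 has actions $a=\pm1$, with features $(1,a)$ and mean rewards $ab$. State 2 has one action, written $a=0$, with feature $(1,0)$ and mean reward 1. Whatever the state and action, the next state is 1 with probability $p=1/5$. We assume $|b|\le\bar\epsilon/10$. The optimal policy is unique when $b\ne0$.

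**Theorem 5.** *Let $\gamma\in[1/2,1)$. Suppose that $\omega<1$, or that $\omega=1$ and $g$ is sufficiently large. From every initial condition, both algorithms converge almost surely to a point $\theta^*$ at which state 1 is tied. Assumptions 1–3 hold there, $\mathbb EW\ne0$, and*
$$1+\frac{C_1}{1-\gamma}\le\lim_{n\to\infty}\frac{\mathbb E|M_n-\theta^*|^2}{\mathbb E|\theta_n-\theta^*|^2}\le1+\frac{C_2}{1-\gamma}.$$
*The positive constants $C_1,C_2$ depend only on $b,\epsilon,\sigma$.*

**Proof of Theorem 5:** *The coefficients.* Let $c\ge4/5$ be the positive root of $c^2-(1-p)c-pb^2=0$. Put $\theta^*=(c/\bar\gamma,0)$ and $t=b/c$, so that $|t|\le1/8$. Then $\mathcal L$ is the first coordinate axis and $\delta^*=r-c$. We have $d_\pm=p(b\mp c\bar\epsilon)$, so Assumption 1 holds by Theorem 4.

For every action, $(1+ta)\delta^*=q(s)$, where $q(1)=tb-c$ and $q(2)=1-c$. The equation for $c$ says that $q$ has stationary mean zero. Stationarity of $Y$ gives $\mathbb E_\nu[A\delta^*]=0$, and so $\mathbb E_\nu A=pt$. Assumption 2 follows.

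Up to a constant, the Poisson solution is $\psi=ty+q(s)$. Hence $G=\sigma\xi(1+tA)+q(S')$ and $\Lambda(u)=\mathbb E_\nu[(1+tA)u]$. With $j=1+pt^2$ and $\Delta=(\Delta^0,\Delta^1)$, we obtain
$$J=-\bar\gamma j,\qquad B(\Delta)=-\gamma pj|\Delta^1|,\qquad F=-\begin{pmatrix}1+\gamma&pt\\(1+\gamma)pt&p\end{pmatrix}.$$
The quantities $\Gamma$ and $\Gamma_\Delta$ are positive and do not depend on $\gamma$. The eigenvalues of $F$ are real and below $-0.16$.

If $\omega=1$, take $g\ge10/\bar\gamma$. Then Assumption 3 holds, and $F+\kappa I$ stays in a compact set of Hurwitz matrices as $\gamma$ and $g$ vary. The second coordinate of $D_0$ is thus a centered Gaussian whose variance $\varsigma^2$ is bounded above and below uniformly. By (4), $\mathbb EW<0$, and the inequalities of Jensen and Minkowski give
$$\frac2\pi\Big(\frac{\gamma pj\varsigma}{\bar\gamma j-\kappa}\Big)^2\le\mathbb EW^2\le\Big(\frac{\gamma pj\varsigma}{\bar\gamma j-\kappa}\Big)^2,\qquad\Sigma=\frac{\Gamma}{2(\bar\gamma j-\kappa)}.$$
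So $\mathbb EW^2/\Sigma$ is of order $1/\bar\gamma$.

*Global convergence.* Write $M-\theta^*=(z-ty,y)$ and $\mathbf x=(z,y,\Delta^0,\Delta^1)$. The increment of $\mathbf x$ is $\alpha_n\delta_n(1+ta,a,\chi,\chi a)$.

At next state 1, the target contains the term $T_\chi=(y-\chi\Delta^1)a_\chi$, where $a_\chi$ is the selected action. Considering the cases $a_+=a_-$ and $a_+=-a_-$ shows that
$$\tfrac12|T_++T_-|\le|y|+|\Delta^1|,\qquad\tfrac12|T_+-T_-|\le|\Delta^1|.$$
Given the past and the action $a$, the means of $\delta_n$ and $\chi_n\delta_n$ are therefore
$$\delta^*-\bar\gamma z-ay+E_1\qquad\text{and}\qquad-(1+\gamma)\Delta^0-a\Delta^1+E_2,$$
where $|E_1|\le|y|/3+|\Delta^1|$ and $|E_2|\le|\Delta^1|/5$.

Put $\iota=\mathbf 1_{S_n=1}$. Averaging over the action, the mean of $ya\delta^*$ is $\iota(by-c\bar\epsilon|y|)\le0$. Multiply each coordinate of $\mathbf x$ by its mean increment and divide by $\alpha_n$. The four results are at most
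$$\begin{aligned}&zq(S_n)-(1-\tfrac\iota8)\bar\gamma z^2+\tfrac98\iota|yz|+(1+\tfrac\iota8)|z|(\tfrac13|y|+|\Delta^1|),\\&\iota\big(\bar\gamma|yz|-\tfrac23y^2+|y\Delta^1|\big),\\&-(1+\gamma)(\Delta^0)^2+(\iota+\tfrac15)|\Delta^0\Delta^1|,\\&\iota\big((1+\gamma)|\Delta^0\Delta^1|-\tfrac45(\Delta^1)^2\big).\end{aligned}$$

Averaging over the state replaces $\iota$ by $1/5$ and $q$ by $0$. Two forms $-a_1u^2+a_2|uv|$ and $a_3|uv|-a_4v^2$ have a negative definite positive combination if $a_1a_4>a_2a_3$. For the first pair, without the terms in $\Delta^1$, this follows from $0.975\cdot\frac23>0.57$. For the second pair it follows from $\frac45>\frac25$.

Give the second pair a large weight. We obtain a diagonal inner product in which $\langle\mathbf x_n,\mathbf x_{n+1}-\mathbf x_n\rangle$ has conditional mean at most $\alpha_n\Phi(S_n,\mathbf x_n)$. Here $\Phi$ is the weighted sum of the four bounds, and its state average is at most $-\mu_0\|\mathbf x\|^2$ for some $\mu_0>0$.

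Let $a_n=\mathbb E\|\mathbf x_n\|^4$. The increments of $\mathbf x_n$ are at most $C\alpha_n(1+\|\mathbf x_n\|+|\xi_n|)$. The function $\|\mathbf x\|^2\Phi(s,\mathbf x)$ is locally Lipschitz, with gradient $O(\|\mathbf x\|^2+\|\mathbf x\|^3)$. In this function, replace $\mathbf x_n$ by $\mathbf x_{n-1}$, which is independent of $S_n$, then average over $S_n$ and change back. For large $n$ this gives
$$a_{n+1}\le(1-4\mu_0\alpha_n)a_n+C\alpha_n^2(a_n+\sqrt{a_n})+C\alpha_n^4\le(1-3\mu_0\alpha_n)a_n+C'\alpha_n^3.$$
Hence $a_n=O(\alpha_n^2)$ if $\omega<1$ or $3\mu_0g>2$. Since $\sum\alpha_n^2<\infty$, this gives almost sure convergence. It also gives uniform integrability of $\|\mathbf x_n\|^2/\alpha_n$. The same argument with $\Delta=0$ covers Q-learning, and Theorem 2 completes the proof. ∎

### 4.3 Random Problems with Many States

Take $N$ states, uniform transitions and actions $a=\pm1$. The approximation is $\theta^0+ay_s$, with a shared baseline $\theta^0$ and one advantage parameter $y_s$ per state. The mean rewards are $r_s+ab_s$, where all $r_s$ and $b_s$ are independent and uniform on $[0,1]$. The optimal policy is almost surely unique.

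**Theorem 6.** *With probability tending to one as $N\to\infty$, there is a set of at least $\bar\epsilon(1-\bar\epsilon^2)^2N/20$ states with the following properties, for every $\gamma$.*

1. *Almost surely, if Q-learning converges, then all these states are tied at its limit.*
2. *If $\omega<1$ or $g$ is sufficiently large, some $\theta^*$ at which they are tied satisfies Assumptions 1–3 with $\mathbb EW\ne0$.*

**Proof of Theorem 6:** Given a parameter, put $c=\bar\gamma\theta^0-\gamma N^{-1}\sum_s|y_s|$ and $\zeta_s=r_s-c$. The mean temporal difference at $(s,a)$ is $\zeta_s+a(b_s-y_s)$. If the mean action at $s$ is $t_s$, then the mean update vanishes exactly when
$$b_s-y_s=-t_s\zeta_s\ \text{ for all }s,\qquad\textstyle\sum_s\zeta_s(1-t_s^2)=0.\tag{8}$$

*Part 1.* Suppose that Q-learning converges, and consider $\alpha_n$-weighted time averages. Since $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, martingale convergence shows that the state frequencies become uniform and the average expected update tends to zero. Along a subsequence the mean actions converge to some $t_s\in[-\bar\epsilon,\bar\epsilon]$, with $t_s=\bar\epsilon\,\mathrm{sgn}\,y_s$ if $y_s\ne0$. So (8) holds at the limit.

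It follows that $c\ge(1-\bar\epsilon^2)N^{-1}\sum_sr_s$, and that $y_s\ne0$ forces $0<|y_s|\le b_s+\bar\epsilon\zeta_s$. With probability tending to one, $N^{-1}\sum_sr_s\ge1/3$. Every state with $r_s+b_s/\bar\epsilon<(1-\bar\epsilon^2)/3$ is then tied. The fraction of such states tends to $\bar\epsilon(1-\bar\epsilon^2)^2/18$.

*Part 2.* Given $c$, set $y_s=(b_s+\bar\epsilon\zeta_s)_+$. Set $t_s=\bar\epsilon$ if $y_s>0$, and $t_s=-b_s/\zeta_s$ otherwise. Each term of the sum in (8) is then a continuous decreasing bijection of $c\in\mathbb R$. The unique root defines $\theta^*$.

If $b_s+\bar\epsilon\zeta_s=0$, then $c$ also solves the equation whose $s$th term is $\zeta_s(1-\bar\epsilon^2)$. That equation does not involve $b_s$, so this event has probability zero. Thus $\zeta_s<0$ and $0\le t_s<\bar\epsilon$ at each tied state.

For the gap chain, put $h(s,y)=\zeta_s(\bar\epsilon|y_s|-t_sy_s)/\max(|y|,1)$ at tied states and $h=0$ elsewhere. For $v=C+|y|+h$,
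$$Kv-v=N^{-1}\textstyle\sum_sh(s,y)+O(1/|y|).$$
This proves Assumption 1. Stationarity gives $\mathbb E_\nu[A\mid S=s]=t_s$, so Assumption 2 is (8).

At a tied state, the mean of $(1+t_sa)\delta$ does not depend on $a$. Hence $\psi$ equals $\sum_{s\text{ tied}}t_sy_s$ in the baseline coordinate, plus a function of the state. It follows that $\Lambda(u)=\mathbb E_\nu[\tilde\phi u]$, where $\tilde\phi=(1+t_sa,0)$ at tied states and $\tilde\phi=\phi$ elsewhere. All $c_s$ equal $\Lambda(1)/N$, and the baseline coordinate $j$ of $\Lambda(1)$ is at least 1. Therefore $\mathbb EW\ne0$ once Assumption 3 is verified.

Let $p$ be the fraction of untied states. For a vector $x$, let $x^0$ be its baseline coordinate and put $\bar x=N^{-1}\sum_{s\text{ untied}}x_s$. On the invariant subspace $\{m^0=\bar m=0\}$, the map $J$ equals $-I/N$. On $(m^0,\bar m)$ it acts by
$$\begin{pmatrix}-\bar\gamma j&\gamma j-\bar\epsilon\\-p\bar\epsilon\bar\gamma/N&-(1-p\bar\epsilon\gamma)/N\end{pmatrix}.$$
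The trace is negative and the determinant is $\bar\gamma(j-p\bar\epsilon^2)/N>0$. So $J$ is Hurwitz.

In the coordinates $z=(1+\gamma)\Delta^0+\gamma\bar\Delta$ and $(\Delta_s)$, the equation $\dot\Delta=F\Delta$ reads
$$N\dot\Delta_s=-t_sz-\Delta_s,\qquad\dot z=-\Big(1+\gamma+\frac{\gamma p\bar\epsilon}N\Big)z-\frac{1+\gamma}N\sum_st_s\Delta_s-\frac\gamma N\bar\Delta.$$
For an eigenvalue with nonnegative real part, the first equation gives $|\Delta_s|\le\bar\epsilon|z|$. The second then gives $|z|\le\bar\epsilon^2|z|$, so the eigenvector would be zero. Thus $F$ is Hurwitz, and Assumption 3 holds for small $\kappa$. ∎

## 5 Conclusion

Under $\epsilon$-greedy exploration, function approximation creates ties that survive perturbation. At these ties the behavior policy already removes the leading maximization bias of Q-learning, and a second estimator adds an independent error. Appendix B extends this to other ensemble targets.

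The general results assume local stability and Gaussian reward noise. As in [3], they measure error from the common limit $\theta^*$, and they do not address the quality of that limit. Ties without a restoring drift, including those of tabular problems, fall outside Assumption 1.

## A Linearization Results

This appendix proves Lemma 1 and Theorem 3. Let $\mathcal F_n$ contain the history up to and including $S_n$, and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$.

Choose a Lyapunov inner product for $J$, and add a large multiple of the inner product in Assumption 3. Since $B$ is Lipschitz, we obtain an inner product on $\mathcal L\times\mathbb R^d$ and a possibly smaller $\mu>\kappa$ such that
$$\langle x-x',\mathbf F(x)-\mathbf F(x')\rangle\le-\mu|x-x'|^2.\tag{9}$$
We use this norm for $x$. The distance from $\theta^*$ is measured by $\mathsf d_n=|x_n|+\alpha_n|Y_n|$.

Put $\lambda_n=\alpha_n/\alpha_{n+1}\in[1,1+1/n]$. The gaps evolve according to
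$$Y_{n+1}=\lambda_nY_n',\qquad Y_n'=Y_n+\Pi\phi_n\delta_n.$$
We write $Z_n'=(S_{n+1},Y_n')$. When $\mathsf d_n$ is small, $(A_n,S_{n+1},\chi_n,\xi_n)$ has exactly the conditional law of a gap-chain transition from $Z_n$. The algorithm thus differs from the gap chain only through the shift $u_n$ and the dilation $\lambda_n$.

### A.1 The Gap Chain

**Lemma 2.** *There are positive $\eta_0,\rho_0,c_0,k_0$ such that, for $0<\eta\le\eta_0$, $n\ge k_0$ and $\mathsf d_n\le\rho_0$,*
$$\mathbb E_ne^{\eta v(Z_{n+1})}\le(1-c_0\eta)e^{\eta v(Z_n)}+C.\tag{10}$$
*The gap chain satisfies the same inequality, and Theorem 1 applies to it with $V=e^{\eta v}$.*

**Proof of Lemma 2:** We have $|u_n|\le C\rho_0$ and $(\lambda_n-1)|Y_n|\le\rho_0/g$. So $Y_{n+1}$ differs from the gap-chain step with the same randomness by at most $C\rho_0+C(1+|\xi_n|)/n$.

The increment of $v$ is bounded in absolute value by $C(1+|\xi_n|)$. For small $\rho_0$ and large $k_0$, its conditional mean is at most $-c/2$ when $|Y_n|$ is large. A second-order expansion of the exponential gives (10). The same argument applies to $K$.

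Fix a state $s_0$. By irreducibility and aperiodicity, there is $\ell$ such that every state has a possible path of length $\ell$ that uses every state-action pair and ends at $s_0$. Every action probability is bounded below, whatever the gaps are. Along such a path, $\sum_i\Pi\phi_i(\delta_i^*+\sigma\xi_i)$ is a nondegenerate Gaussian on $\mathcal L^\perp$. Thus, for bounded $y$, the measures $K^\ell((s,y),\cdot)$ dominate a common multiple of Lebesgue measure on $\{s_0\}$ times the unit ball. ∎

The Poisson solutions need not be continuous across policy boundaries. A dilation crosses no such boundary, so regularity along rays will suffice. Let $\mathcal H$ be the algebra of measurable functions $h$ such that, for every $\eta>0$ and $\beta\in(0,1)$, there is $C$ with
$$|h(s,y)|\le Ce^{\eta|y|},\qquad|h(s,\lambda y)-h(s,y)|\le C(\lambda-1)^\beta e^{\eta|y|}\quad(1\le\lambda\le2).$$

**Lemma 3.** *Let $h\in\mathcal H$. If $\Theta$ is a polynomial in $\delta$ with coefficients depending on $(S,A,S')$, then $z\mapsto\mathbb E_z[\Theta h(Z')]$ belongs to $\mathcal H$. So does $\hat h=\sum_{k\ge0}(K^kh-\nu h)$, which solves $\hat h-K\hat h=h-\nu h$.*

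**Proof of Lemma 3:** Since $|y|\le v\le C(1+|y|)$, the growth bounds follow from Lemma 2 and Theorem 1.

Put $t=\lambda-1$. Start the chain at $(s,\lambda y)$ and divide its gaps by $\lambda$. Because $\pi^{\lambda y}=\pi^y$, the result is a gap chain from $(s,y)$ in which each temporal difference has law $\mathsf N(\delta^*/\lambda,\sigma^2/\lambda^2)$. The density of this law relative to $\mathsf N(\delta^*,\sigma^2)$ has second moment at most $1+Ct^2$. The likelihood ratio $\Xi_k$ of $k$ steps therefore satisfies
$$K^kh(s,\lambda y)=\mathbb E_{(s,y)}[\Xi_kh(S_k,\lambda Y_k)],\qquad\mathbb E(\Xi_k-1)^2\le(1+Ct^2)^k-1.$$
When $kt^2$ is bounded, the Cauchy–Schwarz inequality and Lemma 2 give
$$|K^kh(s,\lambda y)-K^kh(s,y)|\le C(\sqrt k\,t+t^\beta)e^{\eta|y|}.$$
The same calculation with $k=1$ and the factor $\Theta(\lambda\delta)$ proves the first claim.

For the second claim, sum this bound over $k\le C'(1+|\log t|)$. For $C'$ large, Theorem 1 bounds the tails of both series by $Cte^{\eta|y|}$. The logarithmic factors are absorbed because $\beta<1$ is arbitrary. ∎

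### A.2 The Corrected Iterate

Fix $\beta\in(1/(2\omega),1)$ and put $V_n=\exp(\eta_0v(Z_n)/8)$. By Lemma 3, the entries of $\psi$ and of $\boldsymbol\Gamma(z)=\mathbb E_z[\mathbf G\mathbf G^\top]$ belong to $\mathcal H$.

**Lemma 4.** *There is an adapted sequence $\tilde x_n$ with $|\tilde x_n-x_n|\le C\alpha_nV_n(1+|x_n|)$ such that, when $n\ge k_0$ and $\mathsf d_n\le\rho_0$,*
$$\tilde x_{n+1}=\tilde x_n+\alpha_n\big(\mathbf F(\tilde x_n)+\zeta_{n+1}+e_n\big).\tag{11}$$
*Here $\mathbb E_n\zeta_{n+1}=0$, $\mathbb E_n|\zeta_{n+1}|^8\le CV_n^8$, the term $e_n$ is $\mathcal F_n$-measurable, and*
$$|e_n|\le CV_n(|x_n|^2+\alpha_n^\beta),\qquad\big|\mathbb E_n\zeta_{n+1}\zeta_{n+1}^\top-\boldsymbol\Gamma(Z_n)\big|\le CV_n(|x_n|+\alpha_n^\beta).$$

**Proof of Lemma 4:** For $h\in\mathcal H$, every conditional $L^p$ norm of $h(Z_n')$ or $h(Z_{n+1})$ is $O(e^{\eta|Y_n|})$ for all $\eta>0$. Any fixed product of such bounds is therefore $O(V_n)$. Put
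$$\mathbf G_n=\big((I-\Pi)\phi_n\delta_n+\psi(Z_n')-\psi(Z_n),\ \chi_n\phi_n\delta_n\big).$$
By (5), this is $\mathbf G$ with $\xi$ replaced by $\xi+u_n/\sigma$.

Conditionally on the transition and the sign, this replacement multiplies the Gaussian density by $\exp(\xi u_n/\sigma-u_n^2/2\sigma^2)$. In $L^2$, that factor equals $1+\xi u_n/\sigma+O(u_n^2)$. Since $\mathbb E_z\mathbf G=0$, we obtain, for each $h\in\mathcal H$,
$$\begin{aligned}\mathbb E_n\mathbf G_n&=\sigma^{-1}\mathbb E_{Z_n}[\mathbf G\xi u^\chi(x_n)]+O(V_n(|x_n|^2+\alpha_n)),\\ \mathbb E_n\mathbf G_n\mathbf G_n^\top&=\boldsymbol\Gamma(Z_n)+O(V_n(|x_n|+\alpha_n)),\\ \mathbb E_n\hat h(Z_n')-\hat h(Z_n)&=\nu h-h(Z_n)+O(V_n(|x_n|+\alpha_n)).\end{aligned}\tag{12}$$

Let $j$ range over the finitely many values of $(S,A,S',\chi)$. Then
$$\sigma^{-1}\mathbb E_z[\mathbf G\xi u^\chi(x)]=\textstyle\sum_jh_j(z)u^{(j)}(x),$$
where $h_j\in\mathcal H$ and each $u^{(j)}$ is Lipschitz and positively homogeneous. By (6), the $\nu$-average of this sum is $\mathbf F(x)$. Define
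$$\Upsilon(z,x)=(\psi(z),0)+\textstyle\sum_j\hat h_j(z)u^{(j)}(x),\qquad\tilde x_n=x_n+\alpha_n\Upsilon(Z_n,x_n).$$

By Lemma 3, replacing $\lambda_n^{-1}\Upsilon(Z_{n+1},x_{n+1})$ with $\Upsilon(Z_n',x_n)$ causes an error $O(V_n\alpha_n^\beta)$ in every conditional $L^p$. Up to this error,
$$\frac{\tilde x_{n+1}-\tilde x_n}{\alpha_n}=\mathbf G_n+\sum_j\big(\hat h_j(Z_n')-\hat h_j(Z_n)\big)u^{(j)}(x_n).$$
By the first and third lines of (12), the conditional mean is $\mathbf F(x_n)+O(V_n(|x_n|^2+\alpha_n^\beta))$. Also, $\mathbf F(x_n)=\mathbf F(\tilde x_n)+O(\alpha_nV_n)$.

Let $\zeta_{n+1}$ be the left side minus its conditional mean. The sum over $j$ is $O(e^{\eta|Y_n|}|x_n|)$ in every conditional $L^p$. The moment bound follows, and the second line of (12) gives the covariance bound. ∎

### A.3 Moments and Convergence

For $k\ge k_0$ and $\rho\le\min(\rho_0,1)$, let $\tau=\tau_k$ be the first $n\ge k$ with $\mathsf d_n>\rho$. We condition on $\mathcal F_k$ and assume $\mathsf d_k\le\rho$. By (10),
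$$\mathbb E[V_n^8;\,n\le\tau]\le(1-c_0\eta_0)^{n-k}V_k^8+C.\tag{13}$$

Let $\hat x_n=\tilde x_n$ up to time $\tau$. Afterwards, continue (11) with $e_n=0$ and independent noises $\zeta_{n+1}\sim\mathsf N(0,\boldsymbol\Gamma)$, enlarging the filtration accordingly.

**Lemma 5.** *For $\rho$ small enough and $k_0$ large enough, $\mathbb E|\hat x_n|^4=O(\alpha_n^2)$ and $\mathbb E|e_n|=O(\alpha_n^\beta)$. With a constant independent of $k$ and of the starting point,*
$$\mathbb P(\tau<\infty)\le C|x_k|^4+CV_k^8\Big(\alpha_k+\sum_{n\ge k}\alpha_n^2\Big).\tag{14}$$

**Proof of Lemma 5:** Put $N_n=|\hat x_n|^4$ and fix a small $\vartheta>0$. On $\{n<\tau\}$ we have $|e_n|\le C\rho V_n|\tilde x_n|+CV_n^2\alpha_n^\beta$. The increment of $\tilde x_n$ has conditional $L^8$ norm $O(\alpha_nV_n)$. Expanding the fourth power and using (9) gives
$$\mathbb E_nN_{n+1}\le(1-4\mu\alpha_n+C\rho\alpha_nV_n)N_n+C\big(\alpha_n^{1+\beta}V_n^2|\tilde x_n|^3+\alpha_n^2V_n^2|\tilde x_n|^2+\alpha_n^4V_n^4\big).$$
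By Young's inequality and $\beta>1/2$, the last term is at most $\vartheta\alpha_nN_n+C_\vartheta\alpha_n^3V_n^8$.

Similarly, (10) and the Cauchy–Schwarz inequality give, with $c_1=c_0\eta_0/8$,
$$\begin{aligned}\mathbb E_n[V_{n+1}N_{n+1}]&\le((1-c_1)V_n+C)N_n+C(\alpha_nV_n^2|\tilde x_n|^3+\alpha_n^4V_n^5)\\&\le((1-c_1)V_n+C')N_n+C'\alpha_n^4V_n^8.\end{aligned}$$

Let $L_n=N_n(1+\vartheta\alpha_nV_n\mathbf 1_{n<\tau})$. Choose $\vartheta$ so that $4\mu':=4\mu-(1+C')\vartheta>4\kappa$. Then choose $\rho$ so that $C\rho\le c_1\vartheta/2$, and $k_0$ so that $4\mu'\alpha_{k_0}\le c_1/2$. Combining the two inequalities gives
$$\mathbb E_nL_{n+1}\le(1-4\mu'\alpha_n)L_n+C\alpha_n^3(1+V_n^8\mathbf 1_{n<\tau}).\tag{15}$$
On $\{n\ge\tau\}$, (15) follows directly from (9).

We have $\alpha_{n+1}^2/\alpha_n^2=1-4\kappa\alpha_n+o(\alpha_n)$. Induction using (13) and (15) therefore gives $\mathbb EL_n=O(\alpha_n^2)$. The bound on $\mathbb E|e_n|$ follows from Lemma 4 and the Cauchy–Schwarz inequality.

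If $\tau<\infty$, then either $|\tilde x_\tau|\ge\rho/4$ or $\alpha_\tau V_\tau\ge c_2\rho$, for a small constant $c_2$. By (13), (15) and optional stopping, the first event has probability at most $C(L_k+V_k^8\sum_{n\ge k}\alpha_n^3)$. By (13) and a union bound, the second has probability at most $CV_k^8\sum_{n\ge k}\alpha_n^2$. Since $L_k\le C(|x_k|^4+\alpha_kV_k^5)$, this proves (14). ∎

### A.4 Limit Laws

Put $X_n=\hat x_n/\sqrt{\alpha_n}$, and let $X_\infty$ have the stationary law of (7). We use the martingale functional central limit theorem [22, Theorem 7.1.4] in the following form. Martingales starting at zero converge to a Brownian motion with covariance $\boldsymbol\Gamma$ if their predictable quadratic variations converge in probability to $t\boldsymbol\Gamma$ and the sum of the fourth moments of their jumps tends to zero.

**Lemma 6.** *Suppose that $\sum_{i=i_n}^n\alpha_i\to\infty$, and that the events $\mathcal C_n\in\mathcal F_{i_n}$ have probabilities bounded away from zero. Then $X_n\Rightarrow X_\infty$ under $\mathbb P(\,\cdot\mid\mathcal C_n)$.*

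**Proof of Lemma 6:** The map $\mathbf F$ is positively homogeneous, and $\sqrt{\lambda_i}=1+\kappa\alpha_i+o(\alpha_i)$. Lemma 5 and (11) therefore give
$$X_{i+1}=X_i+\alpha_i(\mathbf F(X_i)+\kappa X_i)+\sqrt{\alpha_i}\,\zeta_{i+1}+e_i',\qquad\mathbb E|e_i'|=o(\alpha_i).$$
Fix $t_0>0$, and let $j$ be the last index with $\sum_{i=j}^{n-1}\alpha_i\ge t_0$. Give step $i$ the duration $\alpha_i$. Let $\mathcal M_n(t)$ be the martingale formed by the terms $\sqrt{\alpha_i}\,\zeta_{i+1}$ with $i\ge j$.

For $h\in\mathcal H$ and $i<\tau$, Lemma 3 and (12) give
$$h(Z_i)-\nu h=\hat h(Z_i)-\mathbb E_i\hat h(Z_{i+1})+O(V_i(|x_i|+\alpha_i^\beta)).$$
Sum this over an interval with deterministic nonincreasing weights $a_i\ge0$. The terms in $\hat h$ split into a martingale and a sum that telescopes after summation by parts. By (13), both are $O((\sum a_i^2)^{1/2})$ in $L^1$. Hence
$$\mathbb E\Big|\sum_ia_i(h(Z_i)-\nu h)\mathbf 1_{i<\tau}\Big|\le C\Big(\sum_ia_i^2\Big)^{1/2}+C\sum_ia_i\sqrt{\alpha_i}.\tag{16}$$

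Apply (16) with $a_i=\alpha_i$ to the entries of $\boldsymbol\Gamma(z)$. Together with Lemma 4, it shows that the predictable quadratic variation of $\mathcal M_n$ tends to $t\boldsymbol\Gamma$. The fourth moments of the jumps sum to $O(\sum_{i\ge j}\alpha_i^2)\to0$. Thus $\mathcal M_n\Rightarrow\boldsymbol\Gamma^{1/2}\mathsf B$.

By Gronwall's inequality, $X_n$ differs by $o_{\mathbb P}(1)$ from the value at $t_0$ of the solution of
$$x(t)=X_j+\int_0^t(\mathbf F(x(s))+\kappa x(s))\,ds+\mathcal M_n(t).$$
By (9), replacing $X_j$ with $0$ changes that value by at most $e^{-(\mu-\kappa)t_0}|X_j|$, and $\mathbb E|X_j|$ is bounded. The solution from $0$ depends continuously on the driving path, so it converges in law to the solution of (7) from $0$. Now let $t_0\to\infty$.

For large $n$ we have $\mathcal C_n\in\mathcal F_j$. Conditioning on $\mathcal C_n$ thus preserves the martingale property, and it changes each moment bound by a bounded factor. The argument is otherwise unchanged. ∎

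**Proof of Lemma 1:** By Lemma 5 and (13), $\sum_n\mathbb E[\mathsf d_n^4;\,n<\tau_k]<\infty$ conditionally on $\mathcal F_k$. So, up to a null set, $\mathcal E$ is the increasing union of the events $\{\tau_k=\infty\}$.

Lemma 6 applies to any fixed event of positive probability in some $\mathcal F_i$. By approximation, it also applies to $\{\tau_k=\infty\}$. On that event, (13) shows that $Y_n$ is tight and $x_n-\hat x_n=O_{\mathbb P}(\alpha_n)$. Integrating over $\mathcal F_k$ and letting $k\to\infty$ proves the assertions conditional on $\mathcal E$.

For part 1 of Theorem 2, suppose that $\mathsf d_k\le\rho'$ and $\alpha_k\le\rho'$, with $\rho'$ small. Let $k'=k+\lceil C''\rho'/\alpha_k\rceil$. Since $\log V_k\le C(1+\rho'/\alpha_k)$, a large $C''$ in (13) gives $\mathbb E[V_{k'}^8;\,k'\le\tau]\le C$.

The expected length of the path of $(M,\Delta)$ from time $k$ to time $k'\wedge\tau$ is $O(\rho')$. Thus $\mathsf d_n\le C\sqrt{\rho'}<\rho$ up to time $k'$, except with probability $O(\sqrt{\rho'})$. Applying (14) at $k'$ gives
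$$\mathbb P(\mathcal E\mid\mathcal F_k)\ge1-C\sqrt{\rho'}-o(1)\qquad(k\to\infty).$$

Finally, follow the path of Lemma 2 once for each estimator, updating only that estimator. Along these paths the temporal differences have an everywhere positive joint density, and the features span $\mathbb R^d$. The joint law of the estimators therefore has full support at every sufficiently late time. Hence $\mathbb P(\mathcal E)>0$ from every initial condition. ∎

**Proof of Theorem 3:** On $\{\tau=\infty\}$, the time average of $M_i-\theta^*$ differs from the first block of the time average of $\hat x_i$ by $O_{\mathbb P}(n^{-\omega})$. As in the proof of Lemma 1, it suffices to treat $\hat x$, conditionally on any fixed event in some $\mathcal F_i$.

For Q-learning, (11) gives
$$J\sum_{i=k}^n\hat x_i=\sum_{i=k}^n\frac{\hat x_{i+1}-\hat x_i}{\alpha_i}-\sum_{i=k}^ne_i-\sum_{i=k}^n\zeta_{i+1}.$$
By Lemma 5 and summation by parts, the first sum is $O(n^{\omega/2})$ in $L^1$. The second is $O(n^{1-\omega\beta})$. Both are $o(\sqrt n)$. By (16) with $a_i=1/n$ and the martingale central limit theorem, the third sum divided by $\sqrt n$ tends to $\mathsf N(0,\Gamma)$. Conditioning on a fixed event in some $\mathcal F_i$ does not change this limit.

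For Double Q-learning, we claim that $\mathbb E[X_n\mid\mathcal F_{i_n}]\to\mathbb EX_\infty$ in $L^2$ whenever $\sum_{i=i_n}^n\alpha_i\to\infty$. Fourth moments are bounded, so convergence in probability suffices. If it failed, then along a subsequence one coordinate would deviate in a fixed direction, by a fixed amount, on events of probability bounded below. Conditioning on those events would contradict Lemma 6.

Since $\omega<1$, we have $n\alpha_n\to\infty$. So for each $\vartheta>0$,
$$\mathbb E\langle X_i-\mathbb EX_\infty,\ X_j-\mathbb EX_\infty\rangle\to0$$
uniformly over $k\le i<j\le n$ with $j-i\ge\vartheta n$. In the second moment of the weighted average below, the remaining pairs have a total weight that vanishes as $\vartheta\to0$. Therefore
$$n^{\omega/2-1}\sum_{i=k}^n\hat x_i=\frac{\sqrt g}n\sum_{i=k}^n\Big(\frac in\Big)^{-\omega/2}X_i\ \longrightarrow\ \frac{\sqrt g\;\mathbb EX_\infty}{1-\omega/2}\quad\text{in }L^2.$$
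The first block of $\mathbb EX_\infty$ is $\mathbb EW$. ∎

## B A Stronger Result for Ensembles

Take $N$ estimators with mean $M$ and deviations $\Delta^j=\theta^j-M$, and let the behavior be $\epsilon$-greedy for $\pi_M$. At each step, an independent label $\iota$ is drawn from a fixed finite distribution. It specifies a uniformly distributed index $i$ and any further randomization. Estimator $i$ is updated with step size $N\alpha_n$.

Call a target rule *regular* if, when all estimators are near $\theta^*$, its value at the next state $s$ is
$$\phi^*(s)^\top(\theta^*+m)+\Psi_s^\iota(\Delta)+O(|\Pi M|),$$
where $\Psi^\iota_s$ is Lipschitz and positively homogeneous. Write $\Delta^j(a)=\phi(s,a)^\top\Delta^j$, and take maxima over $T(s)$. The argument leading to (5) shows that the following targets are regular.

| Target | $\Psi^\iota_s(\Delta)$ |
|---|---|
| Weighted double [23], with constant weight $b$ on the selecting estimator | $(2b-1)\max_a\Delta^i(a)$ |
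| Clipped double [24] | $-\lvert\max_a\Delta^i(a)\rvert$ |
| Ensemble bootstrapped [25] | $-\max_a\Delta^i(a)/(N-1)$ |
| Maxmin [26], over all estimators or a random subset $\mathcal I$ | $\max_a\min_{j\in\mathcal I}\Delta^j(a)$ |

Put $\chi^j=N\mathbf 1_{i=j}-1$. On the space $\{\sum_j\Delta^j=0\}$, redefine
$$\begin{aligned}B(\Delta)&=\gamma\textstyle\sum_sc_s\,\mathbb E_\iota\Psi^\iota_s(\Delta),\\ F^j(\Delta)&=\mathbb E_{\nu,\iota}\big[\chi^j\phi\,(\gamma\Psi^\iota_{S'}(\Delta)-\phi^\top\Delta^i)\big],\\ \Gamma_\Delta&=\mathbb E[\chi\chi^\top]\otimes\mathbb E_\nu[\phi\phi^\top\delta^2].\end{aligned}$$

**Theorem 7.** *Suppose that a regular target rule satisfies Assumptions 1–3 with these definitions. Then parts 1 and 3 of Theorem 2 hold for it, and so does Theorem 3. In particular,*
$$\mathrm{AMSE}(M)=\mathrm{AMSE}(\theta)+\mathbb E|W|^2\ge\mathrm{AMSE}(\theta),$$
*with equality if and only if $B\equiv0$.*

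**Proof of Theorem 7:** The increments of $M$ and $\Delta^j$ are $\alpha_n\phi_n\delta_n$ and $\alpha_n\chi_n^j\phi_n\delta_n$. Expansion (5) holds with
$$u^\iota(m,\Delta)=(\gamma\phi^*(S')-\phi)^\top m+\gamma\Psi^\iota_{S'}(\Delta)-\phi^\top\Delta^i.$$
The label is independent of the gap chain, $\mathbb E\chi=0$, and $\mathbb E_\iota\Delta^i=0$. Hence (6) holds with $\mathbf G=(G,\chi\otimes\phi\delta)$. The matrix $\Gamma_\Delta$ is positive definite on $\{\sum_j\Delta^j=0\}$.

Appendix A uses the target only through (5) and (6), with finitely many Lipschitz, positively homogeneous functions $u^\iota$. It therefore applies with the label in place of the sign. The decomposition $U+W$ and the criterion for $W=0$ follow as in the proof of Theorem 2. ∎

For the weighted double target, $B$ is proportional to $2b-1$. Thus, whenever Double Q-learning is strictly worse than Q-learning, the only constant weight that can remove the loss is $b=1/2$. That weight evaluates the selected action with the average of the two estimators.
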